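\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\pih}{\boldsymbol{\hat{\pi}}}
\newcommand{\pol}{\boldsymbol{\pi}}

\begin{document}

\title{When QoS-aware Scheduling in 5G Base Stations Is Near-Optimal: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A 5G base station that guarantees rates and delays to its flows must sometimes drop packets. Prasad and Sunny proposed a policy for this setting and stated that its weighted drop rate approaches the optimum as a control parameter grows. For arbitrary bounded arrival and capacity sequences, this statement is false. We give a short proof of it for every such input on which it is true. These are the inputs for which requiring strong stability does not raise the optimal cost, a condition that the original argument uses implicitly. They include almost every sample path of any bounded stationary ergodic process. The proof of near-optimality consists of a one-slot inequality and an averaging step, and needs no preliminary bounds on the queues.
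\end{abstract}

\section{Introduction}

A 5G base station (gNodeB) divides a varying transmission capacity among flows with different \emph{Quality-of-Service (QoS)} requirements. Prasad and Sunny \cite{PS} ask how to minimize weighted packet drops while giving each flow a guaranteed share of that capacity. Their policy $\pih$ keeps three queues per flow, serves the flow with the largest combined backlog, and drops packets above a threshold proportional to a parameter $V$. Their main result \cite[Prop.~4]{PS} says that the cost $\hat D$ of this policy is arbitrarily close to the optimal cost $D^*$ for large $V$.

That result is stated with no assumption on arrivals or capacity beyond boundedness. Its proof, however, uses that certain queues driven by an optimal policy have finite time averages. This can fail, and the conclusion can fail with it. We therefore cannot prove the unrestricted statement. We prove its conclusion on every input for which it holds.

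\subsection{Related Work}

The proof in \cite{PS} has nine lemmas. Five bound the queues, one controls the error caused by $\pih$ not minimizing the drift bound exactly, and three compare the queues with those of an optimal policy by summation by parts.

We know of no other proof for this policy. The natural alternative is to adapt Neely's general \emph{drift-plus-penalty} theory \cite{Nbook}, which extends max-weight scheduling \cite{TE}. That route treats $\pih$ as an approximate minimizer, with an error that again has to be controlled by queue bounds. For random inputs it also needs the existence of near-optimal stationary randomized policies \cite[Thm.~6]{Nstab}. For arbitrary inputs it compares with finite-lookahead policies \cite{Nuniv,Ndelay}, and not with $D^*$.

We borrow several ideas. The quadratic drift and the virtual queues are from \cite{Nbook}. Holding backlogs fixed over a window is the device of \cite{Nuniv}. Deducing rate stability from bounded drift, and using martingales to get almost sure cost bounds, follow \cite{Nprob}. Persistent queues and their delay analysis are from \cite{Ndelay}. Scaled backlogs are treated as Lagrange multipliers in \cite{HN,VL}, and threshold dropping is used to maximize weighted throughput in \cite{LM}.

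\subsection{Our Contributions}

Arrivals and capacity are bounded throughout, as in \cite{PS}.
\begin{itemize}
\item We bound the drift-plus-penalty of $\pih$ in terms of the \emph{clipped} data backlogs alone (Lemma~\ref{lem:slot}). The service rule cancels the virtual and persistent queues, and the drop rule cancels the backlog above the threshold. This is the source of the simplification.
\item From this inequality and an averaging step, we obtain feasibility for every input. We obtain near-optimality when strongly stable policies can approach $D^*$, and almost surely for stationary ergodic inputs. No queue bounds, approximate-minimizer estimate or randomized comparison policy are used.
\item We show that the stability condition is necessary, and give inputs that violate it.
\end{itemize}

Sec.~\ref{sec:model} sets up the problem, Sec.~\ref{sec:policy} states the guarantees, Sec.~\ref{sec:necessity} treats necessity, and Sec.~\ref{sec:conclusion} concludes. The whole proof of feasibility and near-optimality is in Appendices~\ref{app:feasible} and~\ref{app:main}.

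\section{System Model and Problem Formulation \label{sec:model}}

We use the model of \cite{PS}. There are flows $i=1,\dots,n$ and slots $t=0,1,\dots$. In slot $t$, flow $i$ receives $A_i(t)\in\{0,\dots,A_i^{max}\}$ packets, and the gNodeB has capacity $S(t)\in\{0,\dots,S^{max}\}$. We call these sequences the \emph{input}. Flow $i$ has a weight $w_i\in[0,1]$ and a guaranteed share $\alpha_i\ge0$, where $\sum_i\alpha_i\le1$.

A \emph{policy} $\pol$ is a sequence of integer service decisions $S_i(t)\ge 0$ with $\sum_iS_i(t)\le S(t)$, and drop decisions $D_i(t)\in[0,D_i^{max}]$. It may depend on the whole input. As in \cite[Prop.~2]{PS}, the integer $D_i^{max}$ is at least $\max\{A_i^{max},\alpha_iS^{max}\}$. Thus $B=\max\{S^{max},\max_iD_i^{max}\}$ bounds every arrival, service and drop. All queues start empty. With $[x]^+=\max\{x,0\}$, the data queues obey
\begin{equation}
Q_i(t+1)=[Q_i(t)-S_i(t)-D_i(t)]^++A_i(t). \label{eq:Q}
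\end{equation}

Write $\av{x}=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}x(t)$. The problem is
\begin{equation}
\begin{aligned}
\text{Minimize: }\ & D(\pol)=\av{\textstyle\sum_iw_iD_i}\\
\text{Subject to: }\ & \av{\alpha_iS-S_i}\le0 \ \text{ and }\ \lim_{T\to\infty}Q_i(T)/T=0\quad\forall i.
\end{aligned}\tag{P1}\label{eq:P1}
\end{equation}
The two constraints are the service guarantee and \emph{rate stability}. Let $D^*$ be the infimum of $D(\pol)$ over feasible policies.

For $\epsilon>0$, the following auxiliary queue records a policy's service deficit with slack $\epsilon$:
\begin{equation}
U_i^\epsilon(t+1)=[U_i^\epsilon(t)-S_i(t)-\epsilon]^++\alpha_iS(t). \label{eq:U}
\end{equation}
Call a feasible policy \emph{strongly stable} if $\av{Q_i}$ and $\av{U_i^\epsilon}$ are finite for all $i$ and all $\epsilon>0$. Let $D^\circ\ge D^*$ be the infimum of $D(\pol)$ over these policies.

\noindent\textbf{Remark}: \textit{The proof in \cite{PS} treats an optimal policy as strongly stable. Finiteness of $\av{Q_i}$ is used in its Lemma~7. Finiteness of $\av{U_i^\epsilon}$ is used in its Lemma~9, which repeats the auxiliary-queue argument of its Lemma~8.}

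\noindent\textbf{Remark}: \textit{We allow real drop decisions because $\pih$ can make them. Requiring integers, as in \cite{PS}, changes neither $D^*$ nor $D^\circ$. Indeed, rounding the cumulative drops up gives integer decisions in $[0,D_i^{max}]$ and changes the total over any interval by less than one. This preserves the cost and, by unrolling \eqref{eq:Q}, changes each $Q_i(t)$ by at most one.}

\section{Near-Optimality of the Delay-Guaranteed Policy \label{sec:policy}}

\subsection{Virtual and Persistent Queues}

Fix $\zeta>0$ and let $V>0$. We write $\hat Q_i$, $\hat S_i$ and $\hat D_i$ for the data queues and decisions of $\pih$, and $\hat D=D(\pih)$ for its cost. The policy maintains virtual queues $Y_i$ and persistent queues $Z_i$:
\begin{align}
Y_i(t+1)&=[Y_i(t)+\alpha_iS(t)-\hat S_i(t)]^+, \label{eq:Y}\\
Z_i(t+1)&=[Z_i(t)+\zeta(\alpha_iS(t)\mathbb I_i(t)-\hat S_i(t)-\hat D_i(t))]^+, \label{eq:Z}
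\end{align}
where $\mathbb I_i(t)$ is the indicator of $\hat Q_i(t)>0$.

\subsection{Lyapunov Optimization}

In slot $t$, policy $\pih$ gives all of $S(t)$ to one flow that maximizes
$$W_i(t)=\hat Q_i(t)+\zeta Z_i(t)+Y_i(t),$$
with ties broken arbitrarily. Its drop decisions are
\begin{equation}
\hat D_i(t)=\begin{cases}\max\{A_i(t),\alpha_iS(t)\}&\text{if }\hat Q_i(t)+\zeta Z_i(t)>Vw_i,\\0&\text{otherwise.}\end{cases}\label{eq:drop}
\end{equation}

\begin{prop}\label{prop:feasible}
For every input and every $V>0$, policy $\pih$ satisfies the constraints of \eqref{eq:P1}. In particular, $\hat D\ge D^*$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:feasible}.
\end{IEEEproof}

The next proposition is the main result.

\begin{prop}\label{prop:main}
For every input, $\limsup_{V\to\infty}\hat D\le D^\circ$. Moreover, suppose that either
\begin{itemize}
\item[(a)] $D^\circ=D^*$, as happens when \eqref{eq:P1} has a strongly stable optimal solution; or
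\item[(b)] the input $(A_1(t),\dots,A_n(t),S(t))$ is a stationary ergodic process.
\end{itemize}
Then, for every $\epsilon>0$, we have $0\le\hat D-D^*\le\epsilon$ for all sufficiently large $V$. In case (b), this holds on almost every sample path.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\noindent\textbf{Remark}: \textit{Above the threshold in \eqref{eq:drop}, our proofs use only that the drop decision lies between $\max\{A_i(t),\alpha_iS(t)\}$ and $D_i^{max}$. They therefore also cover the policy $\boldsymbol{\overline\pi}$ of \cite{PS}, which chooses $D_i^{max}$.}

\subsection{Worst-case Delay}

The delay guarantee is independent of the results above. We include it for completeness, with the argument of \cite{Ndelay,PS}.

\begin{prop}\label{prop:delay}
Suppose that $\alpha_i>0$, that $S(t)\ge S^{min}>0$ for all $t$, and that packets are served and dropped in order of arrival. Under $\pih$, if a packet of flow $i$ arrives in slot $t$ and is still queued at the end of slot $t+M$, then
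$$M\le\frac{S^{max}}{S^{min}}+\Big(1+\frac1{\zeta^2}\Big)\frac{Vw_i}{\alpha_iS^{min}}+\frac{A_i^{max}}{\alpha_iS^{min}}.$$
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:delay}.
\end{IEEEproof}

\section{Necessity of the Stability Condition \label{sec:necessity}}

Condition (a) of Proposition~\ref{prop:main} cannot be weakened.

\begin{prop}\label{prop:converse}
For every input and every $V>0$, policy $\pih$ is strongly stable, so $\hat D\ge D^\circ$. Hence $\lim_{V\to\infty}\hat D=D^\circ$, and $\hat D$ can be brought arbitrarily close to $D^*$ if and only if $D^\circ=D^*$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

The condition can fail even when the input has time averages and the system is underloaded.

\begin{prop}\label{prop:example}
There is a single-flow input with $D^*=0$ and $\hat D\ge1/3$ for all $V,\zeta>0$.
\end{prop}
\begin{IEEEproof}
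Take $\alpha_1=w_1=1$, $S(t)=1$ and $A_1^{max}=D_1^{max}=2$. For $k=1,2,\dots$, cycle $k$ has $k$ slots with two arrivals each, followed by $2k$ slots with none. If we always serve and never drop, the backlog in cycle $k$ is at most $k+1$ and is cleared by the end of the cycle. Thus $Q_1(T)=O(\sqrt T)$ and $D^*=0$.

Under $\pih$, the backlog never exceeds $V+2$, by Lemma~\ref{lem:bounds} in Appendix~\ref{app:delay}. The drop decisions in the first $k$ slots of cycle $k$ therefore total at least $k-V-2$. The cycle has $3k$ slots, so $\hat D\ge1/3$.
\end{IEEEproof}

\noindent\textbf{Remark}: \textit{Bounded data queues under an optimal policy are not sufficient either. Take two flows with $\alpha_i=1/2$, $w_i=1$ and $S(t)=2$. Phase $k$ lasts $k$ slots and brings two packets per slot to one flow, the flows alternating between phases. Serving the previous slot's arrivals is feasible, has cost zero and keeps $Q_i\le2$. Under $\pih$, all $\hat Q_i$ and $Y_i$ stay below some $K$ (Appendix~\ref{app:converse}). In phase $k$ the flow without arrivals is then allotted at least $k-K$ units of service, so the other flow's drop decisions total at least $k-2K$. Hence $\hat D\ge1$.}

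\section{Conclusion and Future Work \label{sec:conclusion}}

Clipping the data backlogs reduces the analysis of $\pih$ to one inequality and an averaging step. For every bounded input, the cost of $\pih$ tends to the optimum over strongly stable policies. This equals the optimum of \eqref{eq:P1} almost surely for stationary ergodic inputs, but not for all inputs. Our comparisons keep the input fixed. Extending them to closed-loop sources, whose arrivals react to the policy, is a natural next question.

\appendices
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}
\section{}

\subsection{Proof of Proposition~\ref{prop:feasible} \label{app:feasible}}

Let $L(t)=\frac12\sum_i(\hat Q_i(t)^2+Y_i(t)^2+Z_i(t)^2)$, $\Delta L(t)=L(t+1)-L(t)$ and $C=(3+2\zeta^2)nB^2$. Define
$$p_i(t)=\min\{\hat Q_i(t)/V,\,w_i\},\qquad r_i(t)=\max_kp_k(t)-p_i(t).$$
Both lie in $[0,1]$, however long the queues are. They will act as multipliers for the two constraints of \eqref{eq:P1}.

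\begin{lem}\label{lem:slot}
Fix a slot and omit it from the notation. For any real $s_i,d_i\ge0$ with $\sum_is_i\le S$,
\begin{equation}
\frac{\Delta L}{V}+\sum_iw_i\hat D_i\le\frac CV+\sum_i\big[w_id_i+p_i(A_i-s_i-d_i)+r_i(\alpha_iS-s_i)\big]. \label{eq:slot}
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $j$ maximize $p_j$, and give the unreserved share to flow $j$. That is, set $\theta_i=\alpha_i$ for $i\ne j$, and choose $\theta_j\ge\alpha_j$ so that $\sum_i\theta_i=1$. Squaring \eqref{eq:Q}, \eqref{eq:Y} and \eqref{eq:Z}, and using $\alpha_i\mathbb I_i\le\alpha_i\le\theta_i$, gives
$$\Delta L\le C+\sum_i\big[\hat Q_i(A_i-\hat S_i-\hat D_i)+Y_i(\theta_iS-\hat S_i)+\zeta Z_i(\theta_iS-\hat S_i-\hat D_i)\big].$$
Add the penalty and regroup:
\begin{align*}
\Delta L+V\sum_iw_i\hat D_i\le C&+\sum_i\hat Q_i(A_i-\theta_iS)+\sum_iW_i(\theta_iS-\hat S_i)\\
&-\sum_i(\hat Q_i+\zeta Z_i-Vw_i)\hat D_i.
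\end{align*}
The sum containing $W_i$ is at most zero, because $\sum_iW_i\hat S_i=S\max_iW_i$. For the last sum, the two cases of \eqref{eq:drop} both give the first inequality in
$$(\hat Q_i+\zeta Z_i-Vw_i)\hat D_i\ \ge\ [\hat Q_i-Vw_i]^+A_i\ \ge\ [\hat Q_i-Vw_i]^+(A_i-\theta_iS).$$
Since $\hat Q_i-[\hat Q_i-Vw_i]^+=Vp_i$, we are left with
\begin{equation}
\frac{\Delta L}{V}+\sum_iw_i\hat D_i\le\frac CV+\sum_ip_i(A_i-\theta_iS). \label{eq:core}
\end{equation}
Finally, $p_i+r_i=p_j$ and $r_i\alpha_i=r_i\theta_i$ for all $i$. So the right side of \eqref{eq:slot} exceeds that of \eqref{eq:core} by $\sum_i(w_i-p_i)d_i+p_j(S-\sum_is_i)\ge0$.
\end{IEEEproof}

With $s_i=d_i=0$, Lemma~\ref{lem:slot} gives $\Delta L\le C+(n+1)BV$. Hence $L(T)=O(T)$, and both $\hat Q_i(T)$ and $Y_i(T)$ are $O(\sqrt T)$. This proves rate stability. It also proves the service guarantee, because $\sum_{t<T}(\alpha_iS(t)-\hat S_i(t))\le Y_i(T)$ by \eqref{eq:Y}. \hfill\IEEEQED

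\subsection{Proof of Proposition~\ref{prop:main} \label{app:main}}

For an integer $m\ge1$, write $x^{(m)}(t)=\frac1m\sum_{k=0}^{m-1}x(t+k)$.

\begin{lem}\label{lem:average}
If $u(t)\in[0,1]$, $|u(t+1)-u(t)|\le\delta$ and $|x(t)|\le K$ for all $t$, then $\av{ux}\le\av{[x^{(m)}]^+}+Km\delta$.
\end{lem}
\begin{IEEEproof}
We have $(ux)^{(m)}(t)\le u(t)x^{(m)}(t)+Km\delta\le[x^{(m)}(t)]^++Km\delta$. Also $\av{(ux)^{(m)}}=\av{ux}$, since $ux$ is bounded.
\end{IEEEproof}

Take any sequences $s_i(t),d_i(t)\in[0,B]$ with $\sum_is_i(t)\le S(t)$, and put
$$x_i=A_i-s_i-d_i,\qquad y_i=\alpha_iS-s_i.$$
Then $|x_i|\le2B$ and $|y_i|\le B$. In one slot $\hat Q_i$ changes by at most $2B$, so $p_i$ changes by at most $2B/V$ and $r_i$ by at most $4B/V$. Average \eqref{eq:slot} over time, use $L(T)\ge0=L(0)$, and apply Lemma~\ref{lem:average} to $p_ix_i$ and $r_iy_i$. For every $m$, this gives
\begin{equation}
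\hat D\le\av{\textstyle\sum_iw_id_i}+\sum_i\Big(\av{[x_i^{(m)}]^+}+\av{[y_i^{(m)}]^+}\Big)+\frac{C_m}V, \label{eq:master}
\end{equation}
where $C_m=C+8nB^2m$. It remains to choose $s_i$ and $d_i$.

\noindent\textit{Arbitrary inputs and case (a).} Let $s_i,d_i$ be the decisions of a strongly stable policy $\pol$, with queues $Q_i$ and $U_i^\epsilon$. Applying \eqref{eq:Q} and \eqref{eq:U} over $m$ slots gives
$$x_i^{(m)}(t)\le Q_i(t+m)/m,\qquad y_i^{(m)}(t)\le\epsilon+U_i^\epsilon(t+m)/m.$$
Therefore \eqref{eq:master} yields
\begin{equation}
\hat D\le D(\pol)+n\epsilon+\frac1m\sum_i\big(\av{Q_i}+\av{U_i^\epsilon}\big)+\frac{C_m}V. \label{eq:rate}
\end{equation}
Let $V\to\infty$, then $m\to\infty$, then $\epsilon\to0$. Taking the infimum over $\pol$ gives $\limsup_{V\to\infty}\hat D\le D^\circ$. With Proposition~\ref{prop:feasible}, this settles case (a).

\noindent\textit{Case (b).} Let $\lambda_i=\mathbb EA_i(0)$, $\mu=\mathbb ES(0)$ and $e_m=|S^{(m)}-\mu|+\sum_i|A_i^{(m)}-\lambda_i|$. Birkhoff's theorem \cite{Bir} says that the time average of a bounded measurable function of a stationary ergodic process converges almost surely to its mean. So, almost surely, $e_m(0)\to0$ and $\av{e_m}=\mathbb Ee_m(0)$ for all $m$. By bounded convergence, $\av{e_m}\to0$. Fix such a sample path and any feasible policy $\pol$ for it.

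Along a subsequence of horizons, the time averages of all $S_i$ and $D_i$ converge. Write the limits as $\kappa_i\mu$ and $d_i$, with $\kappa_i\ge0$ and $\sum_i\kappa_i\le1$. Since $Q_i(T)\ge\sum_{t<T}(A_i(t)-S_i(t)-D_i(t))$ and $\pol$ is feasible,
$$\lambda_i\le\kappa_i\mu+d_i,\qquad\alpha_i\mu\le\kappa_i\mu,\qquad\textstyle\sum_iw_id_i\le D(\pol).$$
Choose $s_i(t)=\kappa_iS(t)$ and $d_i(t)=d_i$. Then
\begin{equation}
x_i\le(A_i-\lambda_i)-\kappa_i(S-\mu),\qquad y_i\le(\alpha_i-\kappa_i)(S-\mu). \label{eq:centered}
\end{equation}
Hence $x_i^{(m)},y_i^{(m)}\le e_m$, and \eqref{eq:master} gives $\hat D\le D(\pol)+2n\av{e_m}+C_m/V$. Take the infimum over $\pol$, let $V\to\infty$, and then let $m\to\infty$. With Proposition~\ref{prop:feasible}, this gives $\hat D\to D^*$. \hfill\IEEEQED

\noindent\textbf{Remark}: \textit{The usual error terms also follow. If $\pol$ is optimal and strongly stable, fixing a large $m$ in \eqref{eq:rate} gives $\hat D-D^*\le(n+1)\epsilon+O_\epsilon(1/V)$, the form obtained in \cite{PS}. Suppose instead that the input is i.i.d.\ over slots and ties go to the smallest index. Then $p_i(t)$ and $r_i(t)$ depend only on earlier slots. So $p_i(A_i-\lambda_i)$, $p_i(S-\mu)$ and $r_i(S-\mu)$ are bounded martingale differences, and their time averages vanish almost surely. Averaging \eqref{eq:slot} and using \eqref{eq:centered} then gives $\hat D-D^*\le C/V$ almost surely.}

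\subsection{Proof of Proposition~\ref{prop:delay} \label{app:delay}}

The following bounds appear in \cite[Lemma~5]{PS}. They were not needed above.

\begin{lem}\label{lem:bounds}
For all $i$ and $t$, $\hat Q_i(t)\le Vw_i+A_i^{max}$ and $\zeta Z_i(t)\le Vw_i+\zeta^2\alpha_iS^{max}$.
\end{lem}
\begin{IEEEproof}
In one slot, $\hat Q_i$ grows by at most $A_i^{max}$ and $\zeta Z_i$ by at most $\zeta^2\alpha_iS^{max}$. If either exceeds $Vw_i$ in slot $t$, then \eqref{eq:drop} gives $\hat Q_i(t+1)\le\max\{\hat Q_i(t),A_i(t)\}$ and $Z_i(t+1)\le Z_i(t)$. Both bounds follow by induction.
\end{IEEEproof}

In slots $t+1,\dots,t+M$ we have $\mathbb I_i=1$. The decisions $\hat S_i+\hat D_i$ in these slots total at most $\hat Q_i(t+1)$, since otherwise the packet would have left. Summing \eqref{eq:Z} over them gives
$$M\alpha_iS^{min}\le\hat Q_i(t+1)+Z_i(t+M+1)/\zeta.$$
Now apply Lemma~\ref{lem:bounds}. \hfill\IEEEQED

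\subsection{Proof of Proposition~\ref{prop:converse} \label{app:converse}}

By Lemma~\ref{lem:bounds}, $\hat Q_i+\zeta Z_i\le\beta$, where $\beta=2V+(1+\zeta^2)B$. As in \cite[Lemma~4]{PS}, we track $\sum_iY_i$. Let $j$ be the flow served in slot $t$. If $Y_j(t)\ge B$, no update in \eqref{eq:Y} is truncated, so $\sum_iY_i$ changes by $(\sum_i\alpha_i-1)S(t)\le0$. Otherwise $Y_i(t)\le W_j(t)\le\beta+B$ for all $i$, so $\sum_iY_i(t+1)\le n(\beta+B)+B$. By induction, this last bound holds in every slot.

Comparing \eqref{eq:U} with \eqref{eq:Y}, another induction gives $U_i^\epsilon(t)\le Y_i(t)+B$ under $\pih$. Thus $\hat Q_i$ and $U_i^\epsilon$ are bounded. Since $\pih$ is feasible, it is strongly stable and $\hat D\ge D^\circ$. The remaining claims follow from Proposition~\ref{prop:main}. \hfill\IEEEQED

\end{document}
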